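\documentclass[a4paper,onecolumn,notitlepage,nofootinbib]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,enumitem}
\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hard}{\phi_{\mathrm{hard}}(n)}

\begin{document}

\title{Performance bounds for oracle-based SAT solvers when the oracle makes mistakes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kramer, Boes and Eisert proved that oracle-based WalkSAT solves a classical family of hard $3$-SAT instances in polynomial time if the oracle gives the correct value of \emph{every} variable probability at least $2/3$. We improve this theorem in two directions, both of which allow wrong predictions. For the same algorithm and instances, we find the exact threshold: the number of steps is linear if the spectral radius of an explicit matrix is bounded below one, and exponential if it is bounded above one. In particular, the minimum of the probabilities can be replaced by their harmonic mean, and an oracle that is wrong on a tenth of the variables can still give linear time. We then remove the restriction to one family. A new polynomial-time solver succeeds with high probability on \emph{every} satisfiable $k$-CNF formula, even if the oracle is wrong on $n^{1/(k+1)}/\ln n$ randomly located variables. Unless $\mathsf{NP}=\mathsf{RP}$, no such guarantee holds for adversarial errors or for clauses of unbounded width.
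\end{abstract}
\maketitle

\section{Introduction}

Learned models are now a common source of guidance for solvers of the \emph{Boolean satisfiability problem} (SAT). An economical way to use such a model is to query it once, obtain a distribution over assignments, and let a \emph{stochastic local search} (SLS) algorithm consult this distribution throughout its run. Kramer, Boes and Eisert~\cite{KBE} call the distribution an \emph{oracle} and ask how accurate it has to be. Their main theorem concerns a family of formulas on which uniform WalkSAT needs exponential time. Let $q_i$ be the probability that the oracle gives variable $i$ its correct value. They show that oracle-based WalkSAT takes $O(n)$ expected steps if $\min_i q_i>2/3$, and $O(n^2)$ if $\min_i q_i=2/3$.

This hypothesis does not allow a single wrong prediction. Under it, rounding the oracle already gives the solution. Search is needed only when the oracle prefers the wrong value on some variables, and that case is the subject of this work. The difficulty is that such errors persist. The oracle repeats the same mistake whenever it is asked, and the violated clauses can lead the solver back to exactly the variables on which it is wrong.

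\subsection{Contributions}

\begin{itemize}[noitemsep]
\item We determine which product oracles make WalkSAT fast on the hard family, up to an arbitrarily narrow critical window and for $q_i$ bounded away from zero (Theorem~\ref{theo:threshold}). The number of steps changes from linear to exponential when a spectral radius crosses one.
\item We deduce that a harmonic mean of the $q_i$ above $2/3$ suffices for linear time (Corollary~\ref{coro:harmonic}). This allows a constant fraction of wrong predictions. It also lowers the quadratic bound of Ref.~\cite{KBE} to a linear one unless almost all $q_i$ are close to $2/3$.
\item We give a polynomial-time solver for all satisfiable $k$-CNF formulas that tolerates $n^{1/(k+1)}/\ln n$ randomly located wrong predictions (Theorem~\ref{theo:general}). For $3$-SAT this is $n^{1/4-o(1)}$. Nothing is assumed about the density, the variable degrees or the number of solutions.
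\item We show that this last result needs both the random location of the errors and the bounded width (Proposition~\ref{prop:limits}).
\end{itemize}

\subsection{Related work}

\paragraph{Random walks with solution guarantees:}
The closest work is Ref.~\cite{KBE}, whose hard family comes from Ref.~\cite{ST}. Its proof tracks the Hamming distance to a solution, as in Refs.~\cite{Pap,Sch,AGH}. Its extension to other formulas requires every clause to move the walk towards the solution with probability at least $1/2$, and wrong predictions can destroy this property. More recently, Ref.~\cite{Xu} found a sharp threshold for the walk of Ref.~\cite{AGH} under weak sources of randomness, and Ref.~\cite{GHJ} found the occurrence threshold for uniform WalkSAT. Neither work considers predictions.

\paragraph{Solving with predictions:}
Noisy predictions are known to improve approximation ratios for constraint satisfaction~\cite{GMM,AGR}. For exact solving, Ref.~\cite{BDS} uses them to lower the base of exponential running times. Ref.~\cite{AGR} reaches time $2^{o(n)}$ for $k$-SAT when a large random part of a solution is revealed without error. These results need much less accurate predictions than Theorem~\ref{theo:general}, but they do not give polynomial time, and neither does the subexponential algorithm announced in Ref.~\cite{ETH}. Branching search in a Hamming ball~\cite{Dantsin} corrects $O(\log n)$ errors in polynomial time. We know of no earlier polynomial-time guarantee that covers all $k$-CNF formulas and $n^{\Omega(1)}$ wrong predictions.

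\paragraph{Techniques taken from elsewhere:}
Our matrix is a next-generation matrix in the sense of epidemic theory~\cite{DHM}. Its analysis uses the FKG inequality~\cite{FKG} and standard drift arguments~\cite{Hajek}. The general solver uses the sunflower reduction for hitting sets~\cite{ER,FG} and random separation~\cite{CCC}. Hiding a random set of coordinates while judging them is a form of sample splitting, familiar for instance from self-supervised denoising~\cite{BR}.

\section{Methods}

\subsection{SAT}
A $k$-CNF formula $\phi$ on the variables $[n]$ is an ordered list of distinct clauses. Each clause $c$ is a set of at most $k$ literals on distinct variables, and $V(c)$ is its set of variables. An assignment \emph{violates} a set of literals if it makes all of them false. A set of literals \emph{meets} or \emph{avoids} $S\subseteq[n]$ if its set of variables does. We write $x\oplus S$ for the assignment $x$ with the variables in $S$ flipped.

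Fix a solution $x^*$, unknown to the solver. Split $V(c)$ into $T(c)$ and $F(c)$, the variables whose literals in $c$ are true and false under $x^*$. Then
\begin{align}
x^*\oplus W \text{ violates } c\quad\Longleftrightarrow\quad T(c)\subseteq W\ \text{ and }\ F(c)\cap W=\emptyset. \label{eq:violate}
\end{align}

\subsection{Oracle-based SLS}
We consider product oracles, as produced by the models of Ref.~\cite{KBE}. The oracle outputs $x_i^*$ with probability $q_i$ and the other value with probability $r_i=1-q_i$, independently for each $i$.

\emph{Oracle-based WalkSAT}~\cite[Algorithm~2]{KBE} starts from a sample of the oracle. In each step it chooses a violated clause uniformly at random and flips one of its variables. The variable is chosen with probability proportional to the oracle probability of its flipped value. We write $\tau$ for the number of steps until a solution is reached.

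For $n\ge6$, the formula $\hard$ consists of
\begin{align}
c_1=(\bar x_1\vee\bar x_2\vee\bar x_3),\qquad c_2=(\bar x_4\vee\bar x_5\vee\bar x_6),\qquad d_{(i,j,l)}=(\bar x_i\vee x_j\vee x_l),
\end{align}
for all distinct $i,j,l\in[n]$ with $j>l$. Its only solution is the all-zero assignment.

\subsection{Cross-checking an oracle}
On a general formula, our solver uses only the most likely assignment $y$ of the oracle. Let $E=\{i:y_i\ne x_i^*\}$ be the set of \emph{errors}. Thus every variable with $q_i>1/2$ counts as correctly predicted. We regard $E$ as drawn once, after $\phi$ and $x^*$ are fixed, and call it \emph{$w$-scattered} if
\begin{align}
\Pr\big(i\in E\ \big|\ E\setminus\{i\}\big)\le w/n\qquad\text{for all } i\in[n]. \label{eq:scattered}
\end{align}
Independent errors of rate at most $w/n$ are the basic example.

The solver relies on a filter that removes redundant clauses without reading $y$ on a given set $S\subseteq[n]$. Put $s=\lceil 6w\rceil$. For a clause $c$ and a subset $b\subseteq c$, go through the clauses $c'\supsetneq b$ that precede $c$ and for which the \emph{petal} $c'\setminus b$ avoids $S$ and is violated by $y$. Greedily collect a maximal family of such petals with pairwise disjoint sets of variables. Discard $c$ if this family has more than $ks$ members for some $b\subseteq c$. The clauses that remain form $\phi_S$.

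Algorithm~\ref{alg:cross} first builds a set $X$ of variables on which it trusts the oracle. It then flips a minimal set of untrusted variables that meets all violated clauses. The constant in it is $\kappa=2^{k^2+k+2}(k^2+k)$.

\begin{figure}[h]
\begin{algorithm}[H]
\caption{Cross-checked repair}\label{alg:cross}
\textbf{Input}: $\phi,y,w$\qquad\textbf{Output}: an assignment
\begin{algorithmic}[1]
\STATE $X\gets\emptyset$
\FOR{$\lceil\kappa\ln n\rceil$ rounds}
  \STATE draw a uniformly random set $S\subseteq[n]$ and compute $\phi_S$
  \STATE $U\gets\{j: V(c)\cap S=\{j\}\text{ for some }c\in\phi_S\text{ violated by }y\}$;\quad $Y\gets\emptyset$
  \FOR{each $c\in\phi_S$ violated by $y\oplus U$, in order}
    \STATE if $c$ avoids $Y$, \emph{accept} $c$ and set $Y\gets Y\cup(V(c)\cap U)$
  \ENDFOR
  \STATE $X\gets X\cup Y$
\ENDFOR
\STATE $M\gets\emptyset$
\FOR{each $c\in\phi$ violated by $y$, in order}
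  \STATE if $c$ avoids $M$, set $M\gets M\cup(V(c)\setminus X)$
\ENDFOR
\STATE while there is $j\in M$ such that every clause violated by $y$ meets $M\setminus\{j\}$, remove $j$ from $M$
\RETURN $y\oplus M$
\end{algorithmic}
\end{algorithm}
\end{figure}

\section{Main results}

\subsection{The exact threshold on the hard family}
Let $\rho$ be the spectral radius of the $n\times n$ matrix
\begin{align}
K_{ij}=\frac{2r_j}{q_i}\cdot\frac{\sum_{l}(q_i+r_j+r_l)^{-1}}{\sum_{j',l}(q_i+r_{j'}+r_l)^{-1}}, \label{eq:K}
\end{align}
where all sums run over $[n]$. Near the solution, $K_{ij}$ approximates the expected number of times that a wrongly set variable $i$ causes a wrong flip of $j$ before $i$ is corrected.

\begin{theo}\label{theo:threshold}
For all $\eta,\varepsilon\in(0,1)$ there are $C,\zeta,n_0>0$ such that the following holds for oracle-based WalkSAT on $\hard$, for all $n\ge n_0$ and all $q_1,\dots,q_n\in[\eta,1]$.
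\begin{enumerate}[noitemsep,label=(\roman*)]
\item If $\rho\le1-\varepsilon$, then $\E[\tau]\le Cn$. This holds from every initial assignment.
\item If $\rho\ge1+\varepsilon$, then $\Pr(\tau\le e^{\zeta n})\le e^{-\zeta n}$.
\end{enumerate}
\end{theo}

If all $q_i$ equal $q$, then $\rho=2(1-q)/q$, and we recover the value $2/3$. For other oracles, the following bound is convenient.

\begin{coro}\label{coro:harmonic}
We always have $\rho\le\frac2n\sum_i r_i/q_i$. Hence $\E[\tau]=O(n)$ if the $q_i$ are bounded away from zero and their harmonic mean $n/\sum_i q_i^{-1}$ is at least $2/3+\varepsilon$ for a fixed $\varepsilon>0$.
\end{coro}

On $[2/3,1]$ we have $1/q\le\frac32-\frac32(q-\frac23)$. So under the hypothesis of Ref.~\cite{KBE}, an arithmetic mean of at least $2/3+\varepsilon$ gives $\rho\le1-3\varepsilon$ and linear time, even when the minimum equals $2/3$. Theorem~\ref{theo:threshold} makes no claim when $\rho\to1$. In particular, it does not improve their quadratic bound when all $q_i$ equal $2/3$.

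For an example with many errors, let $q_i=4/5$ on nine tenths of the variables and $q_i=1/5$ on the rest. On vectors that are constant on the two classes, $K$ acts as
\begin{align}
\begin{pmatrix}87/187&26/187\\513/271&116/271\end{pmatrix}.
\end{align}
Applying this matrix to the positive vector $(2,7)^{\mathsf T}$ shows that $\rho<0.97$. The walk thus takes linear time, although the oracle is as confident in its $n/10$ wrong predictions as in its correct ones.

The proofs are in Appendix~\ref{app:threshold}. We weight the Hamming distance by the leading eigenvector of $K$, which gives the correct drift near the solution. Far from the solution the drift can have the wrong sign, namely when the variables that are currently correct are mostly the poorly predicted ones. We show that the walk removes this imbalance by itself, and we add a term to the potential that pays for it in the meantime.

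\subsection{Arbitrary formulas}

\begin{theo}\label{theo:general}
Fix $k\ge2$. Let $\phi$ be any $k$-CNF formula on $n$ variables, let $x^*$ be any of its solutions, and let $y=x^*\oplus E$, where $E$ is $w$-scattered and $w\ge\ln n$. Algorithm~\ref{alg:cross} runs in polynomial time and returns a solution of $\phi$ with probability at least
\begin{align}
1-O\!\left(\frac{w^{k+1}\ln n}{n}\right).
\end{align}
The probability is over $E$ and the random sets $S$, and the implied constant depends only on $k$. In particular, the success probability tends to one for $w=n^{1/(k+1)}/\ln n$.
\end{theo}

The solution that is returned need not be $x^*$. The proof, in Appendix~\ref{app:general}, starts from the following observation. Suppose we flip some variables of $y$ and then see a violated clause $c$ containing a flipped variable $j$. If $j$ was an error, then $j\in F(c)$ by Eq.~\eqref{eq:violate}. This is unlikely as long as $c$ was selected without regard to whether $j$ is an error, so $j$ can be trusted. The hidden set $S$ provides this independence. After logarithmically many rounds, enough variables are trusted that the final repair violates no clause.

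Neither of the two main hypotheses can be dropped, as we show in Appendix~\ref{app:limits}.

\begin{prop}\label{prop:limits}
Let $\alpha\in(0,1)$. Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm finds a solution with probability at least $1/2$ from $\phi$ and $y=x^*\oplus E$
\begin{enumerate}[noitemsep,label=(\roman*)]
\item for all $3$-CNF formulas, all solutions $x^*$ and all sets $E$ with $|E|\le n^\alpha$, or
\item for all CNF formulas of unbounded width and all solutions $x^*$, when each variable lies in $E$ independently with probability $n^{\alpha-1}$.
\end{enumerate}
\end{prop}

\section{Conclusion and future work}
Polynomial-time guarantees for oracle-based solvers survive wrong predictions. On the hard family, the performance of WalkSAT is decided by a spectral radius and not by the worst prediction. On arbitrary $k$-CNF formulas, polynomially many scattered errors can be repaired, although by a solver other than WalkSAT.

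Two questions remain open. The first is the running time of WalkSAT in the critical window around $\rho=1$ for general oracles. The second is the best exponent in Theorem~\ref{theo:general}. We do not know whether a small constant rate of independent errors can be repaired in polynomial time on every $3$-CNF formula.

\appendix

\section{Detailed analysis of WalkSAT on the hard family}\label{app:threshold}

In this appendix, constants depend only on $\eta$ and $\varepsilon$. We write $W$ and $Z$ for the sets of variables currently equal to one and to zero. The \emph{drift} of a function of the assignment is its expected change in one step.

\subsection{The bound on the spectral radius}
Fix $i$. As $r_j$ grows, $\sum_l(q_i+r_j+r_l)^{-1}$ decreases and $r_j/q_j$ increases. Chebyshev's sum inequality gives
\begin{align}
\sum_jK_{ij}\frac1{q_j}\le\frac1{q_i}\cdot\frac2n\sum_j\frac{r_j}{q_j}.
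\end{align}
Since $K$ is nonnegative and the vector $(1/q_j)_j$ is positive, $\rho\le\frac2n\sum_jr_j/q_j$. The right-hand side equals $2/H-2$, where $H$ is the harmonic mean. So Corollary~\ref{coro:harmonic} follows from Theorem~\ref{theo:threshold}(i).

\subsection{A weighted Hamming distance}
If $\rho=0$, the diagonal of $K$ vanishes, so all $r_i$ are zero. Every step then corrects a variable, and $\tau\le n$. Assume from now on that $\rho>0$.

Let $I=[0,1-\eta]$. Let $\mu$ and $\nu_Z$ be the distributions of $r_i$ for a uniformly random $i\in[n]$ and $i\in Z$, respectively. For $t\in I$ and a distribution $\nu$ on $I$, put
\begin{align}
d(t,\nu)=\E_{u,v\sim\nu}\left[\frac{1-t}{1-t+u+v}\right]\in[\eta/3,1].
\end{align}
Here and below, $u$ and $v$ are independent. The function $d$ is nonincreasing in $t$.

By the Perron--Frobenius theorem there is a nonzero vector $p\ge0$ with $Kp=\rho p$. As $Kp\ne0$, we can normalize it so that $\sum_jr_jp_j=\rho n$. Define
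\begin{align}
f(t)=\frac{2}{d(t,\mu)}\sum_{j,l}\frac{r_jp_j}{\rho n^2}\cdot\frac1{1-t+r_j+r_l},\qquad t\in I. \label{eq:f}
\end{align}
Then $f(r_i)=(Kp)_i/\rho=p_i$. The weights $r_jp_j/(\rho n^2)$ sum to one, and the denominators $1-t+r_j+r_l$ lie in $[\eta,3]$. Therefore $f$ is nondecreasing, takes values in $[2/3,6/\eta^2]$, and has a Lipschitz constant depending only on $\eta$. Put
\begin{align}
\Phi=\sum_{i\in W}f(r_i),\qquad
\Delta(t,\nu)=\E_{u,v\sim\nu}\left[\frac{uf(u)+vf(v)-(1-t)f(t)}{1-t+u+v}\right],\qquad\gamma=\frac{2\varepsilon\eta}9.
\end{align}
The expression in brackets is bounded and Lipschitz in $(u,v)$, with constants depending only on $\eta$. By Eq.~\eqref{eq:f},
\begin{align}
\Delta(t,\mu)=(\rho-1)\,d(t,\mu)f(t). \label{eq:eigen}
\end{align}

For $W,Z\ne\emptyset$, an \emph{idealized step} draws $i\in W$ and $j,l\in Z$ independently and uniformly. It then flips $i$, $j$ or $l$ with probabilities proportional to $q_i$, $r_j$ and $r_l$. The idealized drift of $\Phi$ is the average of $\Delta(r_i,\nu_Z)$ over $i\in W$.

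A true step differs from an idealized one by at most $5/|Z|$ in total variation. For $|Z|=1$ this is trivial. For $|Z|\ge2$, there are $|W|\binom{|Z|}2\ge|Z|/2$ violated clauses $d_{(i,j,l)}$, so $c_1$ or $c_2$ is chosen with probability at most $4/|Z|$. Otherwise the true step is the idealized step conditioned on $j\ne l$, an event of probability $1-1/|Z|$.

\subsection{Case (i), where $\rho\le1-\varepsilon$}

\begin{lemma}\label{lem:fkg}
If $\nu$ has a nonincreasing density $z$ with respect to $\mu$, then $\Delta(t,\nu)\le-\gamma$ for all $t\in I$.
\end{lemma}
\begin{proof}
We use the FKG inequality~\cite{FKG}. If a positive distribution $\pi$ on a finite distributive lattice satisfies $\pi(a\vee b)\pi(a\wedge b)\ge\pi(a)\pi(b)$, then $\E_\pi[GH]\le\E_\pi[G]\,\E_\pi[H]$ for nondecreasing $G$ and nonincreasing $H$.

On $(\operatorname{supp}\mu)^2$, take $\pi(u,v)\propto\mu(u)\mu(v)/(1-t+u+v)$. The lattice condition holds because, for $a=1-t$, $u\le u'$ and $v\le v'$,
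\begin{align}
(a+u+v')(a+u'+v)-(a+u+v)(a+u'+v')=(u'-u)(v'-v)\ge0.
\end{align}
The function $G(u,v)=uf(u)+vf(v)-\rho(1-t)f(t)$ is nondecreasing, and $\E_\pi[G]=0$ by Eq.~\eqref{eq:eigen}. With $H(u,v)=z(u)z(v)$ we obtain $\E_{u,v\sim\nu}[G(u,v)/(1-t+u+v)]\le0$. That is, $\Delta(t,\nu)\le(\rho-1)d(t,\nu)f(t)\le-\gamma$.
\end{proof}

We now measure how far $\nu_Z$ is from having this form. Fix $\theta>0$, to be chosen below. Let $B_1,\dots,B_L$ be the nonempty sets among $\{i:h\theta\le r_i<(h+1)\theta\}$, $h=0,1,\dots$, listed by increasing $h$. Then $L\le L_0:=1+1/\theta$. Writing $x^+=\max(x,0)$, put
\begin{align}
n_a=|B_a|,\qquad z_a=\frac{|Z\cap B_a|}{n_a},\qquad D_{ab}=\min(n_a,n_b)(z_b-z_a)\quad(a<b),\qquad\Sigma=\sum_{a<b}D_{ab}^+.
\end{align}
One flip changes each $D_{ab}$ by at most one.

\begin{lemma}\label{lem:near}
There is $C_0$, depending only on $\eta$, such that $\Delta(t,\nu_Z)\le-\gamma+C_0(\theta+L_0\Sigma/|Z|)$ whenever $Z\neq\emptyset$ and $t\in I$.
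\end{lemma}
\begin{proof}
Put $\sigma=L_0\Sigma/|Z|$. Since $\Delta$ is bounded and $\gamma<1$, we may assume $\sigma<1$. Let $\nu'$ place mass $z_a/|Z|$ at $r_i$ for each $a$ and each $i\in B_a$. It arises from $\nu_Z$ by moving mass over distances at most $\theta$, so $\Delta(t,\nu_Z)\le\Delta(t,\nu')+O(\theta)$.

The sequence $\tilde z_a=\max_{b\ge a}(z_b-\Sigma/n_b)^+$ is nonincreasing, and $\tilde z_a\ge z_a-\Sigma/n_a$. For $b>a$ we have $z_b\le z_a+\Sigma/n_a+\Sigma/n_b$, so also $\tilde z_a\le z_a+\Sigma/n_a$. Replacing $z_a$ by $\tilde z_a$ therefore changes $\nu'$ by at most $\sigma$ in $\ell_1$ norm. After normalizing, we obtain a distribution $\tilde\nu$ within $\ell_1$ distance $2\sigma$ of $\nu'$, whose density with respect to $\mu$ is nonincreasing. By Lemma~\ref{lem:fkg}, $\Delta(t,\nu')\le\Delta(t,\tilde\nu)+O(\sigma)\le-\gamma+O(\sigma)$. All implied constants depend only on $\eta$.
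\end{proof}

\begin{lemma}\label{lem:order}
If $D_{ab}>0$, then the idealized drift of $D_{ab}$ is at most $-2\theta D_{ab}/(3|Z|)$.
\end{lemma}
\begin{proof}
An idealized step flips a given $i\in W$ with probability $d(r_i,\nu_Z)/|W|$. It flips a given $j\in Z$ with probability $\beta(r_j)/|Z|$, where
\begin{align}
\beta(u)=2\,\E_{i\in W,\,l\in Z}\left[\frac u{q_i+u+r_l}\right]\ge\frac{2u}3
\end{align}
is nondecreasing on $I$. Let $u_0\ge\theta$ be the left endpoint of the interval that defines $B_b$, and put
\begin{align}
\chi(z)=\frac{d(u_0,\nu_Z)}{|W|}(1-z)-\frac{\beta(u_0)}{|Z|}z.
\end{align}
By the monotonicity of $d$ and $\beta$, the drift of $z_b$ is at most $\chi(z_b)$, and the drift of $z_a$ is at least $\chi(z_a)$. Since $z_b>z_a$, we have $\chi(z_b)-\chi(z_a)\le-\beta(u_0)(z_b-z_a)/|Z|$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:threshold}(i)]
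Choose $\theta=\gamma/(4C_0)$, $A=3C_0L_0/(2\theta)$ and $R=2AL_0^2/\gamma$. Define
\begin{align}
g(x)=\sqrt{R^2+(x^+)^2}-R,\qquad\Psi=\Phi+A\sum_{a<b}g(D_{ab}).
\end{align}
We have $0\le g'\le1$, with $g'(x)=0$ for $x\le0$, and
\begin{align}
xg'(x)\ge x^+-R,\qquad g(x+h)\le g(x)+g'(x)h+\frac{h^2}{2R}. \label{eq:g}
\end{align}
One flip changes $\Psi$ by at most a constant $C_1$, and $\Psi=0$ at the solution. Hence $0\le\Psi\le C_1n$. By Lemmas~\ref{lem:near} and~\ref{lem:order} and Eq.~\eqref{eq:g}, the idealized drift of $\Psi$ is at most
\begin{align}
-\gamma+C_0\theta+\frac{C_0L_0\Sigma}{|Z|}-\frac{2\theta A}3\cdot\frac{\Sigma-L_0^2R}{|Z|}+\frac{AL_0^2}{2R}=-\frac\gamma2+\frac{C_0L_0^3R}{|Z|}.
\end{align}
The true drift differs from it by $O(1/|Z|)$. So there is a constant $m_0\ge3$ such that the true drift is at most $-\gamma/4$ whenever $W\ne\emptyset$ and $|Z|\ge m_0$.

Call an assignment \emph{extreme} if $|Z|<m_0$, and let $N_{\rm ex}$ be the number of visits to extreme assignments. Summing the drifts up to time $\min(\tau,N)$ and letting $N\to\infty$ gives
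\begin{align}
\tfrac\gamma4\,\E[\tau]\le C_1n+(C_1+\gamma)\,\E[N_{\rm ex}].
\end{align}
It remains to show that $\E[N_{\rm ex}]=O(1)$.

Suppose that $W\ne\emptyset$ and $|Z|\ge2$. Flipping a uniformly random $i\in W$ changes $D_{ab}$ by $-D_{ab}/|W|$ on average. By Eq.~\eqref{eq:g}, the average change of $\Psi$ is then at most $-2/3+\gamma/4\le-1/2$. So for at least a $1/(4C_1)$ fraction of the $i\in W$, flipping $i$ lowers $\Psi$ by at least $1/4$. A true step chooses a clause $d_{(i,j,l)}$ with probability at least $1/3$. In that case $i$ is uniform in $W$ and is flipped with probability at least $\eta/3$. Thus the step flips a one and lowers $\Psi$ by at least $1/4$ with probability at least $p_0=\eta/(36C_1)$. If $|Z|\le1$, only $c_1$ and $c_2$ can be violated, so the step certainly flips a one.

Let $\psi^*$ be the value of $\Psi$ at the all-one assignment. Every extreme assignment has $|\Psi-\psi^*|\le C_1m_0$. Fix an integer $h$. From an extreme assignment, with probability at least $p_0^h$, the walk within $h+2$ steps either finishes or reaches $\Psi\le\psi^*+C_1m_0-h/4$. Outside the extreme assignments, $\Psi$ has bounded increments and drift at most $-\gamma/4$. So for a small constant $\lambda>0$, the process $e^{\lambda\Psi}$ is a supermartingale until the walk finishes or becomes extreme. The probability of ever returning to an extreme assignment is therefore at most $e^{\lambda(2C_1m_0-h/4)}$, which is at most $1/2$ for a large constant $h$. By the strong Markov property, $\E[N_{\rm ex}]\le2(h+3)p_0^{-h}$.
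\end{proof}

\subsection{Case (ii), where $\rho\ge1+\varepsilon$}
\begin{proof}[Proof of Theorem~\ref{theo:threshold}(ii)]
By Eq.~\eqref{eq:eigen}, $\Delta(t,\mu)\ge\gamma$ for all $t\in I$. Also $\|\nu_Z-\mu\|_1\le2|W|/n$. Hence there is a constant $\alpha\in(0,1/2)$ such that, for large $n$, the true drift of $\Phi$ is at least $\gamma/2$ whenever $0<|W|\le\alpha n$. The increments of $\Phi$ are bounded, so for a small constant $\lambda>0$ the drift of $e^{-\lambda\Phi}$ is nonpositive there. If $|W|>\alpha n$, then $\Phi\ge\frac23(\alpha n-1)$ after the next step. Let $\Phi_t$ be the value of $\Phi$ after $t$ steps. Since $\Phi=0$ at the solution,
\begin{align}
\Pr(\tau\le N)\le\E\big[e^{-\lambda\Phi_{\min(\tau,N)}}\big]\le\E\big[e^{-\lambda\Phi_0}\big]+Ne^{-2\lambda(\alpha n-1)/3}.
\end{align}
The bound $1\le\rho\le\frac2n\sum_ir_i/q_i$ gives $\sum_ir_i\ge\eta n/2$. As the initial assignment is a sample of the oracle,
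\begin{align}
\E\big[e^{-\lambda\Phi_0}\big]\le\prod_i\big(1-r_i(1-e^{-2\lambda/3})\big)\le\exp\big(-(1-e^{-2\lambda/3})\eta n/2\big).
\end{align}
Taking $N=\lfloor e^{\zeta n}\rfloor$ for a small constant $\zeta>0$ completes the proof.
\end{proof}

\section{Detailed analysis of cross-checked repair}\label{app:general}

In this appendix, constants depend only on $k$, and we may assume $n\ge3$. Algorithm~\ref{alg:cross} clearly runs in polynomial time. By Eq.~\eqref{eq:scattered} and $s\ge6w\ge6\ln n$,
\begin{align}
\Pr(|E|>s)\le\binom ns\Big(\frac wn\Big)^s\le\Big(\frac e6\Big)^s\le\frac1n. \label{eq:few}
\end{align}
We first bound the number of clauses that pass the filter. We then show that $X$ is unlikely to contain an error, and finally that the repair succeeds if it does not.

\subsection{The filtered formula is sparse}
For each set $b$ of at most $k$ literals, go in order through the clauses $c'\supsetneq b$ whose petal $c'\setminus b$ is violated by $x^*$. List a petal if it shares no variable with those listed before. This list depends only on $\phi$, $x^*$ and $b$. Put $L=2^{k+3}(k^2+1)s$. Call $S$ \emph{good} if, in every list of length at least $L$, more than $(k^2+1)s$ of the first $L$ petals avoid $S$.

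The petals of one list avoid $S$ independently, each with probability at least $2^{-k}$. The Chernoff bound and a union bound over $b$ give
\begin{align}
\Pr(S\text{ is not good})\le(2n+1)^ke^{-(k^2+1)s}\le1/n. \label{eq:good}
\end{align}

\begin{lemma}\label{lem:sparse}
Let $S$ be good, and let $E_0\supseteq E\setminus S$ be a set of at most $s$ variables. Then only $O(s^k)$ clauses $c\in\phi_S$ have $T(c)\subseteq E_0$.
\end{lemma}
\begin{proof}
We use the sunflower lemma~\cite{ER}: among more than $r!\,p^r$ distinct sets of size $r$, there are $p+1$ whose pairwise intersections all coincide.

Fix $T\subseteq E_0$ and $r\le k-|T|$. A clause is determined by $T(c)$ and $F(c)$. Suppose that more than $r!(kL)^r$ clauses of $\phi_S$ have $T(c)=T$ and $|F(c)|=r$. Then $kL+1$ of them consist of a common set of literals $b$ together with nonempty petals that are violated by $x^*$ and share no variables. Let $c$ be the last of these clauses.

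Each of the other $kL$ petals shares a variable with a petal that was listed for $b$ before $c$ was reached. A listed petal has at most $k$ variables, so the first $L$ listed petals all come from clauses preceding $c$. More than $(k^2+1)s$ of them avoid $S$, and at most $s$ of those meet $E\setminus S$. This leaves more than $k^2s$ disjoint petals that avoid $S$ and are violated by $y$. Each of them shares a variable with the maximal family that the filter collects for $c$ and $b$. That family therefore has more than $ks$ members, so $c$ is discarded, a contradiction.

Summing over $T$ and $r$ gives at most $\sum_{t+r\le k}s^t\,r!(kL)^r=O(s^k)$ clauses.
\end{proof}

\subsection{Errors are rarely trusted}

\begin{lemma}\label{lem:sound}
In each round, $\Pr(Y\cap E\ne\emptyset)=O(w^{k+1}/n)$.
\end{lemma}
\begin{proof}
Condition on $S$ and on $E\setminus S$. This fixes $\phi_S$, because the filter reads $y$ only outside $S$. Call a literal $\ell$ on a variable of $S$ \emph{demanded} if some clause of $\phi_S$ consists of $\ell$ and of literals outside $S$ that are false under $y$. A variable lies in $U$ exactly if it has a demanded literal that is false under $y$.

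Let $A\subseteq S$ be the set of variables with a demanded literal that is false under $x^*$. Let $D\subseteq S\setminus A$ be the set of all other variables with a demanded literal; that literal is true under $x^*$. Both sets are fixed by the conditioning. Condition further on $E_0=E\setminus(A\cup D)$. We have conditioned only on $S$ and on coordinates of $E$ outside $A\cup D$. By Eq.~\eqref{eq:scattered}, each variable of $A\cup D$ is therefore still an error with probability at most $w/n$. By Eqs.~\eqref{eq:few} and~\eqref{eq:good}, at a cost of $2/n$ we may assume that $S$ is good and $|E_0|\le s$.

Let $N$ be the number of clauses $c\in\phi_S$ with $T(c)\subseteq E_0$. By Lemma~\ref{lem:sparse}, $N=O(s^k)$. A clause demands at most one literal, and if this literal is false under $x^*$, then $T(c)\subseteq E\setminus S\subseteq E_0$. Hence $|A|\le N$.

Consider a \emph{reference run} of the inner loop, in which $U$ is replaced by $A$ and $y\oplus U$ is replaced by $z=x^*\oplus(E_0\cup A)$. This run is fixed by the conditioning. An accepted clause that meets $A$ adds a new element of $A$ to $Y$, so there are at most $N$ such clauses. An accepted clause that avoids $A$ has $T(c)\subseteq E_0$ by Eq.~\eqref{eq:violate}, so there are at most $N$ of these as well. Let $Q$ consist of $A$ and of the variables of $D$ that occur in accepted clauses of the reference run. Then $|Q|\le(2k+1)N$, and
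\begin{align}
\Pr(Q\cap E\ne\emptyset)\le(2k+1)Nw/n=O(w^{k+1}/n).
\end{align}

Suppose that $Q\cap E=\emptyset$. Then $A$ contains no error, so $U=A\cup(D\cap E)$ and $y\oplus U=z$. The actual run thus scans the same clauses as the reference run. Every clause accepted in the reference run satisfies $V(c)\cap U=V(c)\cap A$. By induction over the scan, the two runs accept the same clauses and build the same set $Y$. Hence $Y\subseteq A$, and $Y$ contains no error.
\end{proof}

\subsection{The repair succeeds}
Put $h=k^2+k$. Call the rounds \emph{separating} if, for all $J\subseteq P\subseteq[n]$ with $|P|\le h$, some round has $S\cap P=J$. By the choice of $\kappa$, this fails with probability at most
\begin{align}
(2n+1)^h\exp(-2^{-h}\kappa\ln n)=(2n+1)^hn^{-4h}\le1/n. \label{eq:separate}
\end{align}

\begin{lemma}\label{lem:complete}
If $|E|\le s$, $X\cap E=\emptyset$ and the rounds are separating, then $y\oplus M$ satisfies $\phi$.
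\end{lemma}
\begin{proof}
Every clause violated by $y$ contains an error, and no error lies in $X$. So each enlargement of $M$ adds a new error and at most $k$ variables in total. It follows that the final set $M$ has size at most $ks$, is disjoint from $X$, and is inclusion-minimal among the sets that meet every clause violated by $y$.

Suppose that $y\oplus M$ violates a clause, and let $c$ be the first such clause. The set $J=V(c)\cap M$ is nonempty, since otherwise $c$ would be violated by $y$ and avoid $M$. For $j\in J$, let $c^{(j)}$ be the first clause that is violated by $y$ and avoids $M\setminus\{j\}$. It exists by minimality, and $V(c^{(j)})\cap M=\{j\}$.

None of these clauses is discarded in any round. Indeed, a discarded clause has a subset $b$ with more than $ks\ge|M|$ disjoint petals that come from earlier clauses and are violated by $y$. One of these petals avoids $M$; let $c'$ be its clause. If the discarded clause is $c$, then $c'$ is an earlier clause violated by $y\oplus M$. If it is $c^{(j)}$, then $c'$ is an earlier clause that is violated by $y$ and avoids $M\setminus\{j\}$. Both cases contradict the choice of a first clause.

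Let $P$ be the set of variables occurring in $c$ or in some $c^{(j)}$, so that $|P|\le h$. Take a round with $S\cap P=J$. In this round $V(c^{(j)})\cap S=\{j\}$ for all $j\in J$, so $J\subseteq U\subseteq S$ and $V(c)\cap U=J$. Thus $y\oplus U$ and $y\oplus M$ agree on $V(c)$, and the inner loop reaches $c$. At that moment, either $c$ already meets $Y\subseteq U$, or $J$ is added to $Y$. In both cases $X$ contains an element of $J\subseteq M$. This contradicts $M\cap X=\emptyset$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:general}]
By Lemma~\ref{lem:sound} and a union bound over the $O(\ln n)$ rounds, $\Pr(X\cap E\ne\emptyset)=O(w^{k+1}\ln n/n)$. The other two hypotheses of Lemma~\ref{lem:complete} fail with probability at most $2/n$, by Eqs.~\eqref{eq:few} and~\eqref{eq:separate}.
\end{proof}

\section{Adversarial errors and unbounded width}\label{app:limits}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
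Let $\psi$ be a satisfiable $3$-CNF formula with $N$ variables, where $N$ is large. In each case we use the supposed algorithm to find a solution of $\psi$ in polynomial time with constant probability. Since solutions can be checked, this gives $\mathsf{NP}=\mathsf{RP}$.

(i) Add unused variables until there are $n=\lceil N^{1/\alpha}\rceil$ of them. The all-zero assignment is then within distance $N\le n^\alpha$ of a solution and can serve as $y$.

(ii) For each of the $2N$ literals of $\psi$, create a block of $b=\lceil N^{4/\alpha}\rceil$ variables, so that $n=2Nb$. Replace each clause of $\psi$ by the disjunction of all variables in the blocks of its literals. Add the clause $(\bar u\vee\bar v)$ whenever $u$ and $v$ lie in the blocks of opposite literals. Any solution of the resulting formula $\phi$ yields a solution of $\psi$.

Fix a solution of $\psi$. Let $x^*$ have a single one, at an independent uniformly random position, in each of the $N$ blocks of true literals, and zeros elsewhere. Then $x^*$ satisfies $\phi$. Put $\delta=n^{\alpha-1}\le1/2$. We compare the distribution of $y$ with pure noise, in which every bit equals one independently with probability $\delta$.

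On the block of a true literal, the likelihood ratio of $y$ to pure noise is an average of $b$ terms, one for each bit. The term is $(1-\delta)/\delta$ if the bit is one and $\delta/(1-\delta)$ otherwise. Under pure noise these terms are independent, with mean one and variance $(1-2\delta)^2/(\delta(1-\delta))\le1/\delta$. The total variation distance on this block is thus at most $\frac12(b\delta)^{-1/2}$, and on the other blocks it is zero. Since $b\delta=n^\alpha/(2N)\ge N^3/2$, the total distance is at most $N^{-1/2}$. Run on $\phi$ and pure noise, the algorithm therefore finds a solution with probability at least $1/2-N^{-1/2}$.
\end{proof}

\end{document}
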